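# On the Optimal Number of Gradient Evaluations for Regularized Expected Reward Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the maximization of an expected reward minus a convex regularizer, over a known family of policies with a bounded and Lipschitz score function. The stochastic proximal gradient method and its variance-reduced version both reach an $\epsilon$-stationary point in $O(\epsilon^{-2})$ rounds of gradient evaluation. We show that, when the unknown reward does not depend on the policy parameter, the optimal number of rounds is $\Theta(\epsilon^{-5/3})$. It drops to $\Theta(\epsilon^{-4/3})$ if the importance weights have bounded variance. We also determine the dependence on the initial gap and on the variance bound, up to absolute constants. The lower bound holds for randomized methods with exact gradients and arbitrary batch sizes, already under a box constraint. The upper bound is dimension-free, holds for every convex regularizer, and keeps the $O(\epsilon^{-3})$ sample complexity up to a logarithm.

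## 1 Introduction

In reinforcement learning (RL), an agent improves a parameterized policy using the rewards that the policy earns. Liang and Yang (2024) studied this task in the form

$$
\max_{\theta\in\mathbb R^n}\ \mathcal F(\theta):=\mathcal J(\theta)-\mathcal G(\theta),\qquad \mathcal J(\theta):=\mathbb E_{x\sim\pi_\theta}[\mathcal R_\theta(x)],\tag{1}
$$

where $\pi_\theta$ is the policy, $\mathcal R_\theta$ is the reward, and $\mathcal G$ is a closed proper convex regularizer. They proved that the stochastic proximal gradient method finds an $\epsilon$-stationary point with $O(\epsilon^{-4})$ samples. If the importance weight between any two policies has variance at most $C_w^2$, their variance-reduced method needs only $O(\epsilon^{-3})$ samples.

Both methods evaluate a policy gradient in each of $O(\Delta\epsilon^{-2})$ consecutive iterations, where $\Delta$ bounds the initial gap. Liang and Yang regard this count as hard to improve, and it is optimal for generic smooth functions (Carmon et al., 2020). However, in bandits and Markov decision processes (MDPs) the reward does not depend on $\theta$, and the agent knows its own parameterization. The objective is then linear in what is unknown, and the generic lower bound does not apply.

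The purpose of this paper is to determine how many rounds of gradient evaluation this case requires. After normalizing the constants in the assumptions, the answer is

$$
\mathcal T:=\min\left\{C_w^{2/3}\Delta^{2/3}\epsilon^{-4/3},\ \ \Delta\,\epsilon^{-5/3}\right\},\tag{2}
$$

where $C_w=\infty$ is allowed. As usual in oracle complexity, computations that do not involve the unknown reward are free. Our contributions are as follows.

- We give a proximal gradient method that learns a model of the reward and uses $O(\mathcal T)$ rounds (Theorem 4.3). It draws $O(\Delta\epsilon^{-3}\log(2/\epsilon))$ samples. The exponent $5/3$ extends to finite MDPs with unknown transitions, with only logarithmic dependence on the number of states (Proposition 4.4).
- We construct a policy family on which every randomized first-order method needs $\Omega(\mathcal T)$ rounds (Theorem 5.4). Exact gradients, large batches and the reuse of old batches do not help. Querying $B$ parameters in parallel saves at most a factor of order $\log(2B)$.
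- Consequently, the variance condition on the importance weights changes the optimal exponent from $5/3$ to $4/3$. This contrasts with the $O(\epsilon^{-3})$ sample complexity, for which the condition is known to be dispensable. If the unknown reward may depend on $\theta$, the exponent is $2$ with or without the condition (Remark 5.6).

Section 2 reviews related work, and Section 3 states the assumptions and the feedback model. Sections 4 and 5 present the upper and lower bounds, and Section 6 discusses limitations. All proofs are in the appendix.

## 2 Related Work

**Variance-reduced policy gradient methods.** Importance sampling improves the $O(\epsilon^{-4})$ sample complexity of the policy gradient method to $O(\epsilon^{-3})$ (Xu et al., 2020; Gargiani et al., 2022; Liang and Yang, 2024). The variance condition on the weights was introduced in this context by Papini et al. (2018). It can be avoided by taking short steps (Zhang et al., 2021) or by defensive sampling (Paczolay et al., 2024). We use short steps together with the recursive gradient estimator of Fang et al. (2018) and Xu et al. (2020).

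**Lower bounds for stationary points.** Carmon et al. (2020) proved the $\Omega(\epsilon^{-2})$ bound for exact gradients, and Arjevani et al. (2023) proved its stochastic counterparts. Paczolay et al. (2024) transferred the latter to policy optimization, in a model that hides the actions and permits parameter-dependent rewards. Cesani et al. (2026) treated sample complexity under gradient domination. Our construction borrows the chain of Carmon et al. The new difficulty is to encode a long chain in one bounded reward function while disclosing the whole policy family.

**Acceleration by higher-order smoothness.** When $\mathcal G=0$, Lipschitz second or third derivatives allow $\widetilde O(\epsilon^{-7/4})$ or $\widetilde O(\epsilon^{-5/3})$ gradient evaluations, respectively (Carmon et al., 2017). Zhou (2026) gives matching lower bounds, and arXiv:2612.32206 studies an $\Omega(\epsilon^{-2})$ barrier under constraints. Our exponent $5/3$ has a different origin, since we assume no bound on derivatives beyond the second.

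**Optimization with learned models.** Correcting a surrogate so that it matches the true gradient at the current point is classical (Alexandrov et al., 1998); see Abbeel et al. (2006) for a related idea in RL. In our method, each round either makes progress or improves the surrogate. The closest precedent is the method of Karmarkar et al. (2025) for matrix games. Counting model updates by a potential function is also familiar from Hardt and Rothblum (2010). To the best of our knowledge, neither the upper nor the lower bound in (2) was known.

## 3 Preliminary

We use the assumptions of Liang and Yang (2024), specialized to a reward that does not depend on $\theta$. Rescaling $\mathcal F$ and $\theta$ makes the constants in the first two equal to one. Matrix norms are spectral norms.

**Assumption 3.1.** $\mathcal R_\theta=\mathcal R$ for a measurable function with $|\mathcal R|\le1$.

**Assumption 3.2.** Each $\pi_\theta$ is a positive density with respect to a fixed measure $\mathrm dx$. The function $\log\pi_\theta(x)$ is twice continuously differentiable in $\theta$, with $\|\nabla\log\pi_\theta(x)\|\le1$ and $\|\nabla^2\log\pi_\theta(x)\|\le1$ for all $x,\theta$.

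**Assumption 3.3.** For a given $C_w\in[1,\infty]$ and all $\theta,\theta'$,
$$
\mathbb E_{x\sim\pi_{\theta'}}\left[\left(\pi_\theta(x)/\pi_{\theta'}(x)-1\right)^2\right]\le C_w^2 .
$$

The choice $C_w=\infty$ imposes no condition. Assumption 3.2 implies

$$
\|\nabla^2\pi_u(x)\|\le2\pi_u(x),\qquad \pi_u(x)\le e^{\|u-\theta\|}\pi_\theta(x),\tag{3}
$$

which also justifies differentiation under the integral sign.

We assume that $\mathcal F^*:=\sup\mathcal F$ is finite and that $\mathcal F^*-\mathcal F(\theta^0)\le\Delta$ for a given $\theta^0$. Any point at which $\mathcal G$ is within $1$ of its infimum has gap at most $3$. We therefore take $\Delta\le3$, and $0<\epsilon\le\min\{1,\Delta\}$.

**Definition 3.4.** Let $\operatorname{res}(\theta):=\operatorname{dist}(0,-\nabla\mathcal J(\theta)+\partial\mathcal G(\theta))$, which is $+\infty$ if $\partial\mathcal G(\theta)$ is empty. A random point $\hat\theta$ is *$\epsilon$-stationary* if $\mathbb E[\operatorname{res}(\hat\theta)^2]\le\epsilon^2$.

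**Definition 3.5.** A *first-order method of width $B$* is a randomized algorithm that knows the policy family, $\mathcal G$, $\theta^0$ and all constants, but not $\mathcal R$. In each *round*, it chooses $B$ points of $\mathbb R^n$ and a finite batch size. A new batch is drawn from the policy at the first point. At each chosen point $u$, the method then receives

- the exact values $\mathcal J(u)$ and $\nabla\mathcal J(u)$;
- the values $\mathcal R(x)$, $\pi_u(x)$ and $\nabla\pi_u(x)$ for every sample $x$ drawn so far.

It obtains no other information about the samples.

This is reward-and-score feedback as in Paczolay et al. (2024), supplemented by exact gradients and sample reuse. Each iteration of either algorithm of Liang and Yang is one round of width at most $2$.

## 4 The proximal gradient method with a learned reward model

The method maintains a function $\widehat{\mathcal R}$ with values in $[-1,1]$. Evaluating $\widehat{\mathcal J}(u):=\int\widehat{\mathcal R}\,\pi_u\,\mathrm dx$ requires no feedback. Given an estimate $g$ of $\nabla\mathcal J(\theta)$ at the current point $\theta$, we form the surrogate

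$$
m(u):=\widehat{\mathcal J}(u)+\langle g-\nabla\widehat{\mathcal J}(\theta),u\rangle\tag{4}
$$

and follow the proximal gradient method on $m-\mathcal G$ for a distance of at most $r$.

> **Algorithm 1: Ascent on the surrogate**
>
> Set $u^0=\theta$. For $i=0,1,\dots$:
>
> 1. Compute $u^{i+1}=\operatorname{Prox}_{\mathcal G/6}\big(u^i+\nabla m(u^i)/6\big)$.
> 2. If the polygonal path $u^0,\dots,u^{i+1}$ has length at least $r$, return its point $\theta^+$ at arc length $r$, with the flag *long*.
> 3. Otherwise, if $\|u^{i+1}-u^i\|\le\epsilon/24$, return $\theta^+=u^{i+1}$ with the flag *short*.

**Lemma 4.1.** *Let $\mathcal G(\theta)<\infty$ and $r\ge\epsilon/2$, and let $\nabla m$ be $6$-Lipschitz on the ball of radius $r$ about $\theta$. Algorithm 1 stops within $1+24r/\epsilon$ steps, at a point of this ball. If the flag is short, then $\operatorname{dist}(0,-\nabla m(\theta^+)+\partial\mathcal G(\theta^+))\le\epsilon/2$. If it is long, then $m-\mathcal G$ has increased by at least $\epsilon r/9$.*

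To test the surrogate at $\theta^+$, we use the $\mathbb R^{1+n}$-valued function

$$
\Phi(x):=\left(\frac{\pi_{\theta^+}(x)-\pi_\theta(x)-\langle\nabla\pi_\theta(x),\theta^+-\theta\rangle}{r},\ \ \nabla\pi_{\theta^+}(x)-\nabla\pi_\theta(x)\right).
$$

The vector $\int(\mathcal R-\widehat{\mathcal R})\Phi\,\mathrm dx$ controls the errors in the predicted gain and the predicted gradient. Since $\Phi/\pi_\theta$ has size $O(r)$, an error of size $\epsilon$ exposes a correlation of order $\epsilon/r$ between $\mathcal R-\widehat{\mathcal R}$ and a known bounded function. We use that function to correct $\widehat{\mathcal R}$.

> **Algorithm 2: The proximal gradient method with a learned reward model**
>
> **Input:** integers $S,T,N_1,N_2$, a number $\kappa$, and whether to restart.
>
> Set $r=1/S$, $\delta=\epsilon/72$, $\theta=\theta^0$, $\widehat{\mathcal R}=0$ and $\mu=\pi_{\theta^0}$. Let $g$ be the mean of $\mathcal R\nabla\log\pi_\theta$ over $N_1$ samples from $\pi_\theta$. Repeat $T$ times:
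>
> 1. Run Algorithm 1 on (4) to obtain $\theta^+$.
> 2. Let $Y$ be the mean of $\mathcal R\Phi/\pi_\theta$ over $N_2$ new samples from $\pi_\theta$. Set $Z=Y-\int\widehat{\mathcal R}\Phi\,\mathrm dx$.
> 3. (*Update.*) If $\|Z\|>2\delta$, set $f=\langle Z/\|Z\|,\Phi\rangle/\mu$. Replace $\widehat{\mathcal R}$ by $\widehat{\mathcal R}+\delta f/(3\kappa r)^2$, clipped pointwise to $[-1,1]$.
> 4. (*Stop.*) If $\|Z\|\le2\delta$ and the flag is short, output $\theta^+$ and stop.
> 5. (*Move.*) If $\|Z\|\le2\delta$ and the flag is long, revise $g$ as follows and then set $\theta=\theta^+$.
>    - At every $S$-th move, recompute $g$ at $\theta^+$ from $N_1$ new samples. If restarting, also set $\widehat{\mathcal R}=0$ and $\mu=\pi_{\theta^+}$.
>    - At any other move, add to $g$ the mean of $\mathcal R(\nabla\pi_{\theta^+}-\nabla\pi_\theta)/\pi_\theta$ over $N_2$ new samples from $\pi_\theta$.
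>
> If the loop ends without an output, output $\operatorname{Prox}_{\mathcal G}(\theta^0)$.

Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The next lemma shows that each of the three outcomes is useful.

**Lemma 4.2.** *Under Assumptions 3.1 and 3.2, consider an iteration in which $\|Y-\int\mathcal R\Phi\,\mathrm dx\|\le\delta$ and $\|g-\nabla\mathcal J(\theta)\|\le\delta$. Suppose that $\|\pi_u/\mu\|_\mu\le\kappa$ for all $u$ on the segment $[\theta,\theta^+]$. Then:*

1. *an update decreases $\|\mathcal R-\widehat{\mathcal R}\|_\mu^2$ by at least $\delta^2/(3\kappa r)^2$;*
2. *a stop gives $\operatorname{res}(\theta^+)\le5\epsilon/9$;*
3. *a move increases $\mathcal F$ by at least $\epsilon r/18$.*

There are thus $O(\Delta/(\epsilon r))$ moves, and $O(\kappa^2r^2/\epsilon^2)$ updates for each reference density $\mu$. When $C_w$ is finite, one density serves for the whole run. In general, a density serves while the iterates travel a unit distance. Balancing moves against updates suggests the following choices.

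- If $1+C_w^2\le\Delta/\epsilon$, do not restart, and set $\kappa^2=1+C_w^2$ and $S=\lceil(\kappa^2/(\Delta\epsilon))^{1/3}\rceil$.
- Otherwise, restart, and set $\kappa=2$ and $S=\lceil\epsilon^{-2/3}\rceil$.

**Theorem 4.3.** *Suppose that Assumptions 3.1–3.3 hold. With the choices above and a sufficiently large absolute constant $C$, let*
$$
T=\lceil C\Delta S/\epsilon\rceil,\qquad N_1=\lceil656\,\delta^{-2}\log(3000T/\epsilon^2)\rceil,\qquad N_2=\lceil rN_1\rceil .
$$
*Then Algorithm 2 outputs an $\epsilon$-stationary point in $O(\mathcal T)$ rounds of width $2$. It uses no exact values or gradients of $\mathcal J$, draws $O(\Delta\epsilon^{-3}\log(2/\epsilon))$ samples, and makes $O(\Delta\epsilon^{-2})$ proximal steps.*

In an MDP, the probability of a trajectory is a known policy factor times an unknown transition factor. A multiplicative update handles this situation.

**Proposition 4.4 (Unknown transitions).** *Let $x$ range over a finite set $X$, with $L_X:=\log(2|X|)\le1/\epsilon$. Let $\pi_\theta(x)=p(x)w_\theta(x)$, where $p\ge0$ is unknown, $w_\theta>0$ is known, and $\log w_\theta$ satisfies the derivative bounds of Assumption 3.2. Under Assumption 3.1, an $\epsilon$-stationary point can be found in $O(L_X^{1/3}\Delta\epsilon^{-5/3})$ rounds, with $O(\Delta\epsilon^{-3}\log(2/\epsilon))$ samples.*

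For horizon $H$, state space $\mathcal S$ and action space $\mathcal A$, we have $L_X=O(H\log(2|\mathcal S||\mathcal A|))$.

## 5 A matching lower bound via a hidden path

We hide a path of a binary tree in the reward. Every approximately stationary point identifies the end of the path, while a round reveals only a few of its edges on average.

The exponents come from the following count. Over a distance $r$, Assumption 3.2 lets a bump in the policy have relative height of order $r^2$. To produce a slope $\epsilon$, the reward must have correlation $\epsilon/r$ with that bump. By Bessel's inequality, one distribution supports only $(r/\epsilon)^2$ orthogonal correlations of this size. We therefore let the policy move among $W$ blocks of actions, where Assumption 3.3 permits $W$ of order $C_w^2$.

**Parameters.** Let $c>0$ be a small absolute constant, fixed in the proof of Lemma 5.1, and suppose that $\epsilon\le c\Delta/144$. Set
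$$
\tau=16\epsilon,\qquad K=\lfloor c\Delta/\tau\rfloor\ge4,\qquad W=\min\{K,\lfloor(1+C_w^2)/2\rfloor\}.
$$
Let $k\ge1$ be the largest power of two with $k^3\le c^2W/(K\tau^2)$. It exists because $K\tau\le3c$ and $\tau\le c/3$. Put $\ell=k+\log_2k$ and $M=K\ell$. Up to absolute constants,

$$
M\asymp Kk\asymp K^{2/3}W^{1/3}\tau^{-2/3}\asymp\mathcal T .\tag{5}
$$

**The tree.** Let $V$ be the set of binary strings of lengths $1,\dots,M$, and let $\varnothing$ be the root. Write $v^-$ for the parent of $v$. For a leaf $z$, write $z_t$ for its prefix of length $t$.

Level $t$ belongs to *stage* $j(t)=\lceil t/\ell\rceil$. Within each stage, the levels have the scales
$$
\rho_t:\quad\underbrace{1/k,\dots,1/k}_{k\text{ times}},\ 2/k,\ 4/k,\ \dots,\ 1 .
$$
These scales sum to at most $3$, and $\rho_t\le2\rho_{t-1}$ for $t\ge2$. The nodes at the levels $j\ell$ are called *checkpoints*.

Let $n_0=6M$. Assign to each node a codeword $c_v\in\{0,6/\sqrt{n_0}\}^{n_0}$, so that codewords at the same level are at distance at least $3$. A greedy choice works. Indeed, by Hoeffding's inequality, a Hamming ball of radius $n_0/4$ contains at most a fraction $e^{-n_0/8}<2^{-M}$ of the cube.

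The parameter is $\theta=(s,\theta_1,\dots,\theta_M)$, with $s\in\mathbb R$ and $\theta_t\in\mathbb R^{n_0}$. The regularizer $\mathcal G$ is the indicator function of the box
$$
\Theta=[1,K]\times\prod_{t=1}^M\big[0,\,6\rho_t/\sqrt{n_0}\big]^{n_0}.
$$
For $v$ at level $t$, put $d_v=\|\theta_t/\rho_t-c_v\|$, and put $d_\varnothing=0$. On $\Theta$ we have $d_v\le6$.

**The features.** Fix smooth functions with the following properties.

- $a:[0,\infty)\to[0,2]$ is nonincreasing, constant on $[0,\frac14]$ and zero on $[1,\infty)$. Moreover, $a(\frac12)=1$, $a(\frac34)\le\frac18$, and $a'\le-1$ on $[\frac12,\frac34]$.
- $\varphi:[0,\infty)\to[0,7]$ is nonincreasing, constant on $[0,\frac14]$ and zero on $[7,\infty)$, with $\varphi'=-1$ on $[\frac12,6]$.
- $\chi:\mathbb R\to[0,1]$ equals $1$ on $[-1,0]$ and vanishes outside $(-2,1)$.
- $\psi:\mathbb R\to[0,1]$ is nondecreasing, $\psi'$ vanishes outside $(-1,1)$, and $\sum_{j\in\mathbb Z}\psi'(s-j)=1$.
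- $\zeta:\mathbb R\to\mathbb R$ has compact support, and $\zeta(u)=u$ on $[0,1]$.

Let $\Lambda=2+252\|\chi'\|_\infty$. For a node $v$ at level $t$, define
$$
f_v(\theta)=\rho_t\,\chi(s-j(t))\,a(d_{v^-})\,\varphi(d_v).
$$
For a checkpoint $v$ at level $j\ell$, whose ancestor at level $(j-1)\ell$ is $v'$, define
$$
h_v(\theta)=a(d_v)\big[1+\varphi(d_{v'})+2\Lambda\psi(s-j)\big].
$$
The features $f_v$ lead from one node to the next, and they are switched on only in stages near $s$. The features $h_v$ retain the gain from completed stages.

**The policy and the reward.** For a finite real vector $u$, let $Q(u)=\operatorname{Im}\prod_j(1+\mathrm iu_j)$. Such products are a classical way to build bounded functions with prescribed linear coefficients (Salem and Zygmund, 1947). They satisfy

$$
Q(u)=\sum_{|I|\text{ odd}}(-1)^{(|I|-1)/2}\prod_{j\in I}u_j,\qquad|Q(u)|\le e^{\|u\|^2/2}.\tag{6}
$$

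Let $\sigma(u)=1/(1+e^{-u})$ and $b(u)=\sigma(u+1)-\sigma(u)$. All congruences below are modulo $W$. Set
$$
\mu_0=\frac12,\qquad\mu_\beta(s)=\frac1{4W}+\frac14\sum_{j\in\mathbb Z,\ j\equiv\beta}b(s-j)\quad(1\le\beta\le W).
$$
An action is a pair $x=(\beta,\xi)$, with $\beta\in\{0,\dots,W\}$ and $\xi\in\{\pm1\}^{V\cup\{\varnothing\}}$. The policy is
$$
\pi_\theta(\beta,\xi)=2^{-|V|-1}\big(\mu_\beta(s)+E_\beta(\theta,\xi)\big),
$$
where, with $\alpha=(\ell\lceil K/W\rceil)^{-1/2}$,
$$
\begin{aligned}
E_0&=\tfrac1{100}\,Q\Big(\big(100\tau\sqrt K\,\xi_vh_v(\theta)\big)_{v\text{ checkpoint}}\Big)-\tau\Lambda K\zeta(s/K)\,\xi_\varnothing,\\
E_\beta&=\frac\tau\alpha\sum_{v:\ j(|v|)\equiv\beta}\xi_vf_v(\theta)\qquad(\beta\ge1).
\end{aligned}
$$
Only the reward depends on the hidden leaf $z\in\{0,1\}^M$:
$$
4\mathcal R_z(0,\xi)=Q\big((K^{-1/2}\xi_{z_{j\ell}})_{j\le K}\big)+\xi_\varnothing,\qquad
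4\mathcal R_z(\beta,\xi)=Q\big((\alpha\xi_{z_t})_{t:\,j(t)\equiv\beta}\big)\quad(\beta\ge1).
$$

We first verify the assumptions, up to a rescaling of $\theta$ by a factor of two.

**Lemma 5.1.** *If $c$ is small enough, then $\pi_\theta$ is a positive probability mass function for every $\theta\in\mathbb R^n$. It satisfies $\|\nabla\log\pi_\theta\|\le2$, $\|\nabla^2\log\pi_\theta\|\le4$ and Assumption 3.3. Moreover, $|\mathcal R_z|\le1$, and the expected reward $\mathcal J_z$ is given by*

$$
\frac4\tau\mathcal J_z=\sum_{t=1}^Mf_{z_t}+\frac1{100\tau}\sum_{\substack{I\subseteq\{1,\dots,K\}\\|I|\text{ odd}}}\ \prod_{j\in I}\big(100\tau h_{z_{j\ell}}\big)-\Lambda K\zeta(s/K).\tag{7}
$$

*The partial derivative of the right-hand side with respect to each $h_{z_{j\ell}}$ lies in $[1,2]$, and $\sup\mathcal J_z-\inf\mathcal J_z\le\Delta$.*

The next two lemmas show that solving the problem requires finding $z$, and that finding $z$ takes many rounds.

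**Lemma 5.2.** *For the reward $\mathcal R_z$, every $\theta$ with $\operatorname{res}(\theta)<\tau/4$ satisfies $d_z(\theta)<1/2$.*

**Lemma 5.3.** *Let $z$ be uniformly random. If a first-order method of width $B$ uses at most $M/(5\log(12B))$ rounds, then its output satisfies $d_z(\hat\theta)<1/2$ with probability at most $e^{-M/5}$.*

**Theorem 5.4.** *There is an absolute constant $c_0>0$ with the following property. Let $\Delta\le3$, $0<\epsilon\le c_0\Delta$ and $C_w\in[1,\infty]$. There are a policy family satisfying Assumptions 3.2 and 3.3, in dimension $n=O(\mathcal T^2)$, and the indicator function $\mathcal G$ of a box, such that the following holds. For every first-order method of width $B$ that uses at most $c_0\mathcal T/\log(2B)$ rounds, some reward satisfying Assumption 3.1 gives*
$$
\mathbb P\big(\operatorname{res}(\hat\theta)\ge2\epsilon\big)\ge\tfrac12 .
$$
*For this reward, every point of the box has gap at most $\Delta$.*

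Such an output is not $\epsilon$-stationary. Together with Theorem 4.3, this gives our main conclusion.

**Corollary 5.5.** *For $\epsilon\le c_0\Delta$ and any fixed width $B\ge2$, the optimal worst-case number of rounds under Assumptions 3.1–3.3 is*
$$
\Theta\left(\min\left\{C_w^{2/3}\Delta^{2/3}\epsilon^{-4/3},\ \Delta\epsilon^{-5/3}\right\}\right).
$$

**Remark 5.6 (Parameter-dependent rewards).** The general model of Liang and Yang allows a reward $\mathcal R_\theta$ with bounded value, gradient and Hessian. If such a reward is unknown, then $\Omega(\Delta\epsilon^{-2})$ rounds of fixed width are needed, even with a single action. Their iteration bound is therefore optimal in that generality. This is essentially the result of Carmon et al. (2020), and Appendix A.9 derives it from our construction.

## 6 Conclusions

We have determined the number of gradient evaluations needed for regularized expected reward optimization with a known policy family and an unknown, parameter-independent reward. The $O(\epsilon^{-2})$ bound improves to $\epsilon^{-5/3}$ in general and to $\epsilon^{-4/3}$ under the variance condition on the importance weights. Neither exponent can be lowered.

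The results have some limitations. Algorithm 2 saves reward feedback but not proximal steps, and it requires integrals against the known policy, which may be expensive. The lower bound uses a finite action set of doubly exponential size, and it does not cover methods that inspect the sampled actions themselves. We also do not know whether it persists for $\mathcal G=0$, or whether the factor $L_X^{1/3}$ in Proposition 4.4 is necessary.

## A Proofs

### A.1 Proof of Lemma 4.1

Every step before the last is longer than $\epsilon/24$, and these steps have total length less than $r$. This bounds their number. The path up to $\theta^+$ has length at most $r$, so it stays in the ball.

Let $d=u^{i+1}-u^i$. Optimality of the proximal step gives
$$
\nabla m(u^i)-6d\in\partial\mathcal G(u^{i+1}).
$$
If the flag is short, this vector is within $12\|d\|\le\epsilon/2$ of $\nabla m(u^{i+1})$, as required.

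The inclusion also gives $\langle\nabla m(u^i),d\rangle-\mathcal G(u^{i+1})+\mathcal G(u^i)\ge6\|d\|^2$. Suppose that a fraction $\lambda\in[0,1]$ of the step is traversed. By convexity of $\mathcal G$ and smoothness of $m$,
$$
(m-\mathcal G)(u^i+\lambda d)-(m-\mathcal G)(u^i)\ge6\lambda\|d\|^2-3\lambda^2\|d\|^2\ge3\lambda\|d\|^2 .
$$
Thus no step decreases $m-\mathcal G$, and a step longer than $\epsilon/24$ gains at least $\epsilon/8$ per unit of length traversed. If the flag is long, such steps account for a length of at least $r-\epsilon/24\ge11r/12$. The gain is at least $11\epsilon r/96\ge\epsilon r/9$. ∎

### A.2 Proof of Lemma 4.2

Let $d=\theta^+-\theta$. By (3), $\nabla m$ is $2$-Lipschitz, so Lemma 4.1 applies. Taylor's formula and (3) give

$$
\|\Phi(x)\|\le r\int_0^1(4-2\lambda)\,\pi_{\theta+\lambda d}(x)\,\mathrm d\lambda .\tag{8}
$$

Suppose that an update occurs. Minkowski's inequality and (8) give $\|f\|_\mu\le3\kappa r$. Also,
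$$
\langle\mathcal R-\widehat{\mathcal R},f\rangle_\mu=\Big\langle\frac Z{\|Z\|},\int(\mathcal R-\widehat{\mathcal R})\Phi\,\mathrm dx\Big\rangle\ge\|Z\|-\delta\ge\delta .
$$
With $\gamma=\delta/(3\kappa r)^2$, adding $\gamma f$ to $\widehat{\mathcal R}$ therefore decreases the squared distance by at least
$$
2\gamma\delta-\gamma^2(3\kappa r)^2=\delta^2/(3\kappa r)^2 .
$$
Clipping cannot increase the distance, because $|\mathcal R|\le1$.

If no update occurs, the vector $(\omega_0,\omega_1):=\int(\mathcal R-\widehat{\mathcal R})\Phi\,\mathrm dx\in\mathbb R\times\mathbb R^n$ has norm at most $3\delta$. By (4),
$$
\begin{aligned}
\nabla\mathcal J(\theta^+)-\nabla m(\theta^+)&=\omega_1+\nabla\mathcal J(\theta)-g,\\
(\mathcal J-m)(\theta^+)-(\mathcal J-m)(\theta)&=r\omega_0+\langle\nabla\mathcal J(\theta)-g,d\rangle .
\end{aligned}
$$
These quantities have sizes at most $4\delta=\epsilon/18$ and $\epsilon r/18$, respectively. Lemma 4.1 now gives a residual of at most $\epsilon/2+\epsilon/18=5\epsilon/9$ at a stop, and a gain of at least $\epsilon r/9-\epsilon r/18=\epsilon r/18$ at a move. ∎

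### A.3 Proof of Theorem 4.3

In both cases $S\le\lceil\epsilon^{-2/3}\rceil$, so $\epsilon/2\le r\le1$. An *epoch* is the period from one computation of $g$ with $N_1$ samples to the next.

*Sampling errors.* We use the following inequality (Pinelis, 1994, Theorem 3.5). If $X_i$ are martingale differences in a Hilbert space and $\|X_i\|\le b_i$ for constants $b_i$, then
$$
\mathbb P\Big(\max_j\Big\|\sum_{i\le j}X_i\Big\|\ge\delta\Big)\le2\exp\Big(-\frac{\delta^2}{2\sum_ib_i^2}\Big).
$$
By (3) and (8), $\|\Phi/\pi_\theta\|\le3er\le9r$. Hence $Y-\int\mathcal R\Phi\,\mathrm dx$ is a sum of $N_2$ conditionally centered terms of norm at most $18r/N_2$.

Within an epoch, $g-\nabla\mathcal J(\theta)$ is a sum of $N_1$ terms of norm at most $2/N_1$ and at most $SN_2$ terms of norm at most $18r/N_2$. These are martingale differences, because each batch is drawn after the corresponding move has been decided.

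For both kinds of error, $\sum b_i^2\le4/N_1+324r/N_2\le328/N_1$. There are at most $T$ tests and $T+1$ epochs. A union bound shows that all errors are at most $\delta$, except with probability
$$
6T\exp(-\delta^2N_1/656)\le\epsilon^2/500 .
$$

*Termination.* Suppose that all errors are at most $\delta$. Without restarts, $\|\pi_u/\mu\|_\mu\le\kappa$ by Assumption 3.3. With restarts, every segment considered in an epoch lies within distance $Sr=1$ of the starting point of that epoch. Then (3) gives $\|\pi_u/\mu\|_\mu^2\le e\le\kappa^2$. So Lemma 4.2 applies throughout.

There are at most $18\Delta/(\epsilon r)$ moves. Since $\|\mathcal R\|_\mu\le1$, there are at most $(3\kappa r/\delta)^2$ updates for each reference density.

- Without restarts, $r^3\le\Delta\epsilon/\kappa^2$, so there are $O(\Delta/(\epsilon r))$ updates.
- With restarts, $r^3\le\epsilon^2$, so each epoch has $O(1/r)$ updates. There are at most $18\Delta/\epsilon+1\le19\Delta/\epsilon$ epochs.

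In both cases the number of moves and updates is $O(\Delta S/\epsilon)$, which is less than $T$ when $C$ is large enough. The algorithm therefore stops in step 4, with residual at most $5\epsilon/9$.

*The exceptional event.* Regardless of the samples, $\|g\|\le1+9rS=10$ and $\|\nabla m(\theta^+)-g\|\le6r\le6$. Since $\|\nabla\mathcal J\|\le1$, Lemma 4.1 shows that any output from step 4 has residual at most $18$.

For the final output $\hat\theta=\operatorname{Prox}_{\mathcal G}(\theta^0)$, we have
$$
\tfrac12\|\hat\theta-\theta^0\|^2\le\mathcal G(\theta^0)-\mathcal G(\hat\theta)\le\Delta+2\le5 .
$$
As $\theta^0-\hat\theta\in\partial\mathcal G(\hat\theta)$, its residual is at most $1+\sqrt{10}\le18$. Altogether,
$$
\mathbb E[\operatorname{res}(\hat\theta)^2]\le\Big(\frac{25}{81}+\frac{324}{500}\Big)\epsilon^2\le\epsilon^2 .
$$

*Costs.* There are at most $2T+1=O(\Delta S/\epsilon)=O(\mathcal T)$ rounds. Since $rT=O(\Delta/\epsilon)$, the number of samples is at most
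$$
(1+rT)N_1+2TN_2=O\big(\Delta\epsilon^{-3}\log(2/\epsilon)\big).
$$
The number of proximal steps is at most $1+T(1+24r/\epsilon)=O(\Delta\epsilon^{-2})$. ∎

### A.4 Proof of Proposition 4.4

Run Algorithm 2 with restarts and $S=\lceil(L_X/\epsilon^2)^{1/3}\rceil$, so that $r\ge\epsilon/2$. Choose $T,N_1,N_2$ as in Theorem 4.3. The estimators involve only ratios in which $p$ cancels. We change only the model and its update.

In an epoch starting at $\bar\theta$, put $\bar w_u=w_u/w_{\bar\theta}$ and $q=\mathcal R\pi_{\bar\theta}$. Then $\mathcal J(u)=\langle q,\bar w_u\rangle$ and $\|q\|_1\le1$. Hence $q=\nu(\cdot,+)-\nu(\cdot,-)$ for some distribution $\nu$ on $X\times\{\pm\}$.

Maintain a distribution $\hat\nu$, uniform at the start of the epoch. Set $\hat q=\hat\nu(\cdot,+)-\hat\nu(\cdot,-)$ and $\widehat{\mathcal J}(u)=\langle\hat q,\bar w_u\rangle$. Define $\bar\Phi$ like $\Phi$, with $\bar w$ in place of $\pi$. Then $\sum_x\mathcal R\Phi=\sum_xq\bar\Phi$, and we use $Z=Y-\sum_x\hat q\bar\Phi$ in the test.

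For $\|u-\bar\theta\|\le1$, we have $\bar w_u\le e$ and $\|\nabla^2\bar w_u\|\le2e\le6$. So Lemma 4.1 applies and $\|\bar\Phi\|\le9r$. Parts 2 and 3 of Lemma 4.2 hold with the same proof.

If $\|Z\|>2\delta$, set $f=\langle Z/\|Z\|,\bar\Phi\rangle$ and $\gamma=\delta/(9r)^2$. Multiply $\hat\nu(x,\pm)$ by $e^{\pm\gamma f(x)}$ and normalize, as in Kivinen and Warmuth (1997). When the sampling error is at most $\delta$, we have $\langle q-\hat q,f\rangle\ge\delta$. By Hoeffding's lemma, $\mathrm{KL}(\nu\|\hat\nu)$ then decreases by at least
$$
\gamma\delta-\tfrac12\gamma^2(9r)^2=\delta^2/(162r^2).
$$
Its initial value is at most $L_X$. An epoch thus contains at most $162L_Xr^2/\delta^2=O(1/r)$ updates. The rest of Appendix A.3 applies unchanged and gives $O(\Delta S/\epsilon)$ rounds. ∎

### A.5 Proof of Lemma 5.1

Here $C$ denotes absolute constants that do not depend on $c$. Since $\ell\le2k$ and $W\le K$,

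$$
\tau K\le c\Delta\le3c,\qquad\frac{\tau k}\alpha\le2\tau k^{3/2}(K/W)^{1/2}\le2c .\tag{9}
$$

For $v$ at level $t$, the functions $a(d_v)$ and $\varphi(d_v)$ are smooth, because $a$ and $\varphi$ are constant near zero. Their gradients and Hessians have norms at most $C/\rho_t$ and $C/\rho_t^2$, in any dimension. By the separation of the codewords, near any given $\theta$ at most one $a(d_v)$ per level is nonzero.

*The blocks $\beta\ge1$.* Fix $\xi$, and let $H_t=\sum_{|v|=t}\xi_vf_v$. Locally this sum has at most two nonzero terms, and it depends only on $(s,\theta_{t-1},\theta_t)$. Using $\rho_t\le2\rho_{t-1}$, we obtain the following bounds.

- $H_t$, $\partial_sH_t$ and $\partial_s^2H_t$ are bounded by $C\rho_t$.
- The gradients of $H_t$ and $\partial_sH_t$ in $(\theta_{t-1},\theta_t)$ are bounded by $C$.
- The Hessian of $H_t$ in $(\theta_{t-1},\theta_t)$ is bounded by $C/\rho_t\le Ck$.

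At most three stages, and hence at most $6k$ levels, contribute at any point. The Hessian of their sum in $(\theta_1,\dots,\theta_M)$ is block tridiagonal, so its norm is at most $Ck$. The value and the remaining derivatives are at most $Ck$ by the triangle inequality. By (9), $E_\beta$ and its first two derivatives are bounded by $Cc$.

They all vanish unless $s-j\in(-2,1)$ for some $j\equiv\beta$. In that case, $\mu_\beta(s)\ge\frac14\min_{[-2,1]}b\ge\frac1{30}$.

*The block $\beta=0$.* Put $u_j=100\tau\sqrt K\sum_{|v|=j\ell}\xi_vh_v$. Locally each sum has at most one nonzero term, so the first term of $E_0$ equals $Q(u_1,\dots,u_K)/100$.

Each $u_j$ and its first two derivatives are bounded by $C\tau\sqrt K$. Each $\theta_t$ enters at most two of the $u_j$. At any point, at most two of the $u_j$ have a nonzero derivative involving $s$. Therefore the Jacobian of $u$ has norm at most $C\tau\sqrt K$, and so does $\sum_j\lambda_j\nabla^2u_j$ whenever all $|\lambda_j|\le2$.

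For small $c$, we have $\|u\|\le C\tau K\le1$. Then $Q$ and each of its first and second partial derivatives are bounded by $\prod_j(1+u_j^2)^{1/2}<2$. It follows that $\|\nabla Q\|\le2\sqrt K$ and $\|\nabla^2Q\|\le2K$. The chain rule gives
$$
\|\nabla(Q\circ u)\|\le C\tau K,\qquad\|\nabla^2(Q\circ u)\|\le C\tau^2K^2+C\tau\sqrt K .
$$
The second term of $E_0$ and its first two derivatives are bounded by $C\tau K$. Thus $|E_0|\le\frac1{50}+Cc$, and the first two derivatives of $E_0$ are bounded by $Cc$.

*The policy.* For small $c$, we have shown that
$$
|E_\beta|,\ \|\nabla E_\beta\|,\ \|\nabla^2E_\beta\|\ \le\ \mu_\beta/20\qquad(0\le\beta\le W).
$$
Each $E_\beta$ has mean zero over $\xi$. Also $\sum_\beta\mu_\beta=1$, since $\sum_jb(s-j)$ telescopes to $1$. So $\pi_\theta$ is a positive probability mass function.

The inequalities $|\sigma''|,|\sigma'''|\le\sigma'$ imply $|\mu_\beta'|,|\mu_\beta''|\le\mu_\beta$. Hence $\|\nabla\pi_\theta\|/\pi_\theta$ and $\|\nabla^2\pi_\theta\|/\pi_\theta$ are at most $21/19$. This gives the stated bounds for $\log\pi_\theta$.

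For $\beta\ge1$ we have $\mu_\beta\ge1/(4W)$, and $\sum_{\beta\ge1}\mu_\beta^2\le1/4$. Therefore
$$
\sum_x\frac{\pi_\theta(x)^2}{\pi_{\theta'}(x)}\le\frac{(21/20)^2}{19/20}\sum_{\beta=0}^W\frac{\mu_\beta(s)^2}{\mu_\beta(s')}\le1.17\Big(\frac12+W\Big)\le2W\le1+C_w^2,
$$
which is Assumption 3.3.

*The reward.* Every argument of $Q$ in the definition of $\mathcal R_z$ has norm at most one. By (6), $|\mathcal R_z|\le(\sqrt e+1)/4\le1$. Formula (7) follows from the expansion in (6) and the orthonormality of the monomials in $\xi$.

Finally, $0\le h_v\le C$, so $100\tau\sum_jh_{z_{j\ell}}\le\log2$ for small $c$. The partial derivative of (7) in $h_{z_{j\ell}}$ is
$$
\sum_{|I|\text{ even},\ j\notin I}\ \prod_{i\in I}\big(100\tau h_{z_{i\ell}}\big),
$$
which lies between $1$ and $\exp(100\tau\sum_ih_{z_{i\ell}})\le2$. Each of the three terms in (7) is therefore bounded by $CK$. Hence $|\mathcal J_z|\le C\tau K\le Cc\Delta\le\Delta/2$ for small $c$. ∎

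### A.6 Proof of Lemma 5.2

Let $\operatorname{res}(\theta)<\tau/4$, so that $\theta\in\Theta$. The residual bounds the derivative of $\mathcal J_z$ along every feasible unit direction. Thus no such direction increases (7) at rate $1$ or more.

Write $D_j=d_{z_{j\ell}}$, with $D_0=0$. If $d_{z_t}>0$, moving $\theta_t$ straight toward $\rho_tc_{z_t}$ is feasible. At unit speed, this decreases $d_{z_t}$ at rate $1/\rho_t$. It decreases none of the features in (7), because all their factors are nonnegative and $a,\varphi$ are nonincreasing. By Lemma 5.1, (7) then increases at least as fast as any single feature. We call this motion *correcting level $t$*.

*Step 1: the checkpoints.* If $D_j\in[\frac12,\frac34]$, correcting level $j\ell$ increases $h_{z_{j\ell}}$ at rate at least $|a'(D_j)|\ge1$. If $D_j<\frac12$ and $D_{j-1}\ge\frac12$, correcting level $(j-1)\ell$ increases $h_{z_{j\ell}}$ at rate $a(D_j)|\varphi'(D_{j-1})|\ge1$. Both cases are excluded. Hence there is an $i\in\{0,\dots,K\}$ such that
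$$
D_j<\tfrac12\quad(j\le i),\qquad D_j>\tfrac34\quad(j>i).
$$
We must show that $i=K$. Suppose that $i<K$.

*Step 2: the coordinate $s$.* By (7), the derivative in $s$ on $\Theta$ equals
$$
\sum_t\partial_sf_{z_t}+2\Lambda\sum_{j=1}^K\lambda_j\,a(D_j)\,\psi'(s-j)-\Lambda,\qquad\lambda_j\in[1,2].
$$
At most three stages contribute to the first sum. Its absolute value is therefore at most $3\cdot3\cdot2\cdot7\,\|\chi'\|_\infty=\Lambda/2-1$.

If $1\le s<i$, then $\sum_{j=1}^i\psi'(s-j)=1$, and $a(D_j)\ge1$ for these $j$. The derivative is at least $2\Lambda-\Lambda-(\Lambda/2-1)\ge1$, and increasing $s$ is feasible.

If $s>i+1$, only indices $j>i$ contribute to the second sum, and for them $a(D_j)\le\frac18$. The derivative is at most $(\Lambda/2-1)+\Lambda/2-\Lambda=-1$, and decreasing $s$ is feasible.

Both cases are excluded, so $s\in[i,i+1]$. In particular, $\chi(s-i-1)=1$.

*Step 3: the unfinished stage.* Let $t$ be the first level of stage $i+1$ with $d_{z_t}\ge\frac12$. It exists because $D_{i+1}>\frac34$. By this choice and $D_i<\frac12$, we have $d_{z_{t-1}}<\frac12$. Correcting level $t$ increases $f_{z_t}$ at rate
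$$
a(d_{z_{t-1}})\,|\varphi'(d_{z_t})|\ge1,
$$
a contradiction. Hence $i=K$ and $d_z=D_K<\frac12$. ∎

### A.7 Proof of Lemma 5.3

By conditioning on its random seed, we may assume that the method is deterministic. We may also assume that it uses exactly $T\le M/(5\log(12B))$ rounds.

Call $v\in V$ *active* at a point if $d_v\le1$ or $d_{v^-}\le1$ there. At most three nodes per level are active at any point of $\mathbb R^n$. If $v$ is not active, then the policy does not depend on $\xi_v$ in a neighborhood of that point. Let $A_q$ be the set of nodes that are active at some point queried in the first $q$ rounds. Let $P_z=\{z_1,\dots,z_M\}$.

*Step 1: the responses depend only on $A_q\cap P_z$.* Fix the query points and batch sizes of the first $q$ rounds, and suppose that $A_q\cap P_z=A_q\cap P_{z'}$. At each level $t$, either $z_t=z'_t$ or neither of these nodes lies in $A_q$.

Exchange the coordinates $\xi_{z_t}$ and $\xi_{z'_t}$ for every $t$. This bijection of the action set preserves $\pi_u$ and $\nabla\pi_u$ at all queried points $u$, and it turns $\mathcal R_z$ into $\mathcal R_{z'}$. The joint law of the first $q$ responses, including the exact values and gradients, is therefore the same for $z$ and $z'$.

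For fixed queries, the responses take finitely many values. Under an adaptive method, a given response sequence has the same probability as under the fixed queries that it generates. Taking ratios of such probabilities shows that the conditional law of response $q$, given the earlier ones, depends on $z$ only through $A_q\cap P_z$. We can thus generate response $q$ as a function of the earlier responses, the set $A_q\cap P_z$, and an independent uniform variable $U_q$. Fix $U_1,\dots,U_T$.

*Step 2: counting the runs.* Let $v_q$ be the deepest node of $A_q\cap P_z$. This set is nonempty, because both nodes at level one are always active. It consists of the prefixes of $v_q$ that lie in $A_q$. By induction, the sequence $(v_1,\dots,v_T)$ determines the whole run and its output.

The levels $|v_q|$ are nondecreasing, so the number of possible level sequences is at most
$$
\binom{M+T}T\le4^T(4/3)^M .
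$$
The inequality follows by expanding $(\frac14+\frac34)^{M+T}$. Given the levels and $v_1,\dots,v_{q-1}$, either $v_q=v_{q-1}$, or $v_q$ is one of at most $3B$ nodes at its level that are active in round $q$. Hence, as $z$ varies, there are at most $(12B)^T(4/3)^M$ outputs.

Each output satisfies $d_z<\frac12$ for at most one leaf $z$. The fraction of leaves on which the method succeeds is thus at most
$$
(12B)^T(2/3)^M\le e^{M/5}(2/3)^M\le e^{-M/5}.
$$
Averaging over $U_1,\dots,U_T$ completes the proof. ∎

### A.8 Proof of Theorem 5.4

Use the policy $\theta\mapsto\pi_{\theta/2}$, the box $2\Theta$, and any $\theta^0$ in this box. By Lemma 5.1, Assumptions 3.1–3.3 hold for every $z$, and every feasible point has gap at most $\Delta$. By (5), the dimension is $1+6M^2=O(\mathcal T^2)$.

The rescaling halves the residual. By Lemma 5.2, a point with residual below $\tau/8=2\epsilon$ therefore satisfies $d_z(\hat\theta/2)<\frac12$.

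Choose $c_0\le c/144$ so small that $c_0\mathcal T/\log(2B)\le M/(5\log(12B))$ for all $B\ge1$, which is possible by (5). By Lemma 5.3, the probability of a residual below $2\epsilon$, averaged over $z$, is at most $e^{-M/5}\le e^{-4/5}<\frac12$. Some fixed $z$ then has the stated property. ∎

### A.9 Proof of Remark 5.6

Take a single action and omit the coordinate $s$. Use $M=\lfloor c\Delta/\epsilon^2\rfloor$ levels, all of scale $\rho=C_1\epsilon$, with the corresponding codewords and box. Let
$$
\mathcal R_\theta=2\epsilon\rho\sum_{t=1}^Ma(d_{z_{t-1}})\,\varphi(d_{z_t}).
$$
This function takes values in $[0,28\epsilon\rho M]$. Its gradient has norm at most $C\epsilon\sqrt M$, and its block tridiagonal Hessian has norm at most $C\epsilon/\rho$. Choose $C_1$ large and then $c$ small. All three bounds are then at most one, and the gap is at most $\Delta$.

Suppose that a feasible point has $d_z\ge\frac12$. Correcting the first level with $d_{z_t}\ge\frac12$ increases the reward at rate at least $2\epsilon$, as in Step 3 of Appendix A.6. So the residual is at least $2\epsilon$.

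The value and gradient of $\mathcal R_\theta$ at a point depend on $z$ only through its active prefixes. Step 2 of Appendix A.7 therefore applies, and $\Omega(M)=\Omega(\Delta\epsilon^{-2})$ rounds of fixed width are necessary when $\epsilon/\Delta$ is sufficiently small. ∎
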